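# The minimax loss of efficiency in adaptive location estimation across confidence levels, for smooth light-tailed densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centre of an unknown symmetric density is to be estimated to within $\delta$, where $\delta\to0$ and $n\delta^2$ stays away from zero. The density has exponentially bounded tails, a polynomially bounded score, and a logarithm in a given weighted Sobolev ball of integer order $m\ge3$. We measure efficiency by the probability of an error larger than $\delta$. Provided the class contains a normal density with some slack, we find the minimax loss caused by not knowing the density, including its constant. Kernel estimates tuned to $\delta$ come arbitrarily close to it. The loss has a constant of Pinsker's type when $\delta$ is small compared with $(n^{-1}\log n)^{1/(2m+1)}$, and it is an explicit multiple of $\delta^{2m-2}$ when $\delta$ is large compared with this threshold. One formula covers both cases and the transition.

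*AMS Classification:* 62G05; 62G20; 60F10

*Keywords:* Adaptive estimation; Bandwidth; Moderate deviations; Second order minimax bound

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from $f(\cdot-\theta)$, where $f$ is a symmetric density with score $\psi=-f'/f$ and Fisher information $I$. To first order, not knowing $f$ costs nothing in the estimation of $\theta$ (Stone, 1975; Bickel, 1982). Mammen and Park (1997, Theorem 1) studied the next term. For densities with five derivatives and exponential tails, they expanded the variance of a stochastic approximation to a kernel estimate. With the best bandwidths the loss is of order $n^{-4/7}$, up to logarithms. Their theorem concerns one family of estimates and errors of size $n^{-1/2}$. We determine the smallest loss over all estimates, for every error size from $n^{-1/2}$ up to $o(1)$.

For a tolerance $\delta$ and an estimate $\tilde\theta$, put

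$$\alpha(\tilde\theta,f)=\sup_\theta P_{\theta,f}(|\tilde\theta-\theta|>\delta),\qquad \alpha^*(f)=\int\min\Big\{\prod_i f(x_i-\delta),\prod_i f(x_i+\delta)\Big\}dx .$$

Then $\alpha\ge\alpha^*$, even for estimates that use $f$. Let $J(\alpha)=\{\Phi^{-1}(1-\alpha/2)\}^2/(n\delta^2)$, so that $1/(nJ)$ is the effective variance of Bahadur (1960). The information lost by $\tilde\theta$ is

$$\mathrm{Loss}(\tilde\theta,f)=J(\alpha^*(f))-J(\alpha(\tilde\theta,f)).\tag{1.1}$$

Since $J(\alpha^*)\to I$, a small loss increases $n$ times the effective variance by about $I^{-2}\,\mathrm{Loss}$. This is our counterpart of the quantity $n\mathrm{Var}-I^{-1}$ of Mammen and Park.

We work in a class of light-tailed densities with $m\ge3$ derivatives. Theorem 1 bounds the loss of a kernel estimate itself, with no stochastic approximation, by a bias term and a variance term. Theorem 2 shows that the best such bound cannot be improved by any estimate, even in the constant. The minimax loss has order

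$$\max\{\delta,\ (n^{-1}\log n)^{1/(2m+1)}\}^{2m-2}.$$

The assumptions of Mammen and Park allow $m=5$. On their scale $\delta\asymp n^{-1/2}$, this gives $(n^{-1}\log n)^{8/11}$ in place of $n^{-4/7}$. A better exponent from higher order kernels is to be expected. The main points are the exact constant and its dependence on the confidence level.

The closest earlier work is that of Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007). For the shift of a symmetric periodic signal in Gaussian white noise, they showed that the second order minimax quadratic risk is given by the constant of Pinsker (1980). Golubev and Härdle (2000) treated partial linear models, and Linton and Xiao (2001) expanded adaptive regression estimates. Our Corollary 1(i) is an analogue of the white noise result for independent observations and error probabilities. To our knowledge, the transition and the constant beyond it have no earlier counterpart.

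For small error probabilities, Sievers (1978) and Ermakov (2012) gave lower bounds in parametric models. Gupta, Lee and Price (2023) attained a bound based on smoothed Fisher information, for every symmetric law with finite variance, up to a factor $1+(n^{-1}\log(1/\alpha))^{1/13}$. For symmetric log-concave densities, Compton and Valiant (2025) reached the two-point rate up to logarithms, and Wang and Gao (2026) reached it up to constants. These papers cover densities that we exclude, but they do not identify a second order term.

We borrow three ideas. The benchmark $\alpha^*$ and the estimating function for known $f$ go back to Huber (1968). Weighting hypotheses by the inverse of their best error probabilities is the competitive minimax method of Feder and Merhav (2002). Gaussian priors that fill an ellipsoid are due to Pinsker (1980).

Section 2 lists the assumptions. Section 3 defines the estimate and bounds its loss, Section 4 gives the minimax loss, and Section 5 has the proofs.

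## 2. Assumptions

Fix an integer $m\ge3$ and positive constants $\gamma,L,C_0,C_1,C_2$.

**(A.1)** $f$ belongs to the class $\mathcal F$ of symmetric densities $f=e^\phi$ such that $\phi^{(m-1)}$ is locally absolutely continuous and

$$f(x)\le C_0e^{-\gamma|x|},\qquad|\phi'(x)|\le C_1(1+|x|)^{C_2},\tag{2.1}$$

$$\int(\phi^{(m)})^2f\le L.\tag{2.2}$$

**(A.2)** $C_1>\gamma$, and some centred normal density satisfies (2.1) with $C_0$ and $C_1$ replaced by smaller numbers.

**(A.3)** $\delta=\delta_n\to0$ and $\liminf n\delta^2>0$.

**(A.4)** $K$ is even, infinitely differentiable and compactly supported, with $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j\le m$.

Condition (A.2) is used only for the lower bound. It holds if $C_2\ge1$ and $C_0,C_1$ are large. The densities of Mammen and Park satisfy (A.1) with $m=5$ and suitable constants.

We write $K_g=g^{-1}K(\cdot/g)$, $\check K(x)=\int K(y)\cos(xy)dy$ and $g_n=(n^{-1}\log n)^{1/(2m+1)}$. The positive constants $c,C$ may change from line to line, and $\sim$ means that a ratio tends to one.

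## 3. Choice of the smoothing parameters: An upper bound

For $u\ge0$, define a number $\rho_u$, an even density $q_u$ and an odd function $a_u$ by

$$f(x\mp u)=\rho_u\,q_u(x)\,e^{\pm a_u(x)}.\tag{3.1}$$

Thus $\rho_uq_u(x)=\{f(x-u)f(x+u)\}^{1/2}$ and $a_u(x)=\frac12\{\phi(x-u)-\phi(x+u)\}$. For known $f$, Huber's estimate solves $\sum a_\delta(X_i-\tau)=0$. Formally $a_\delta=-\tanh(\delta\,d/dx)\log q_\delta$, which suggests the following construction.

Let $\tanh_m$ and $\tan_m$ be the Taylor polynomials of order $m$ at zero. For a bandwidth $g$, put

$$W=\tanh_m(\delta\,d/dx)K_g=\delta K_g'-\tfrac13\delta^3K_g'''+\cdots,\qquad w(\xi)=\tan_m(\delta\xi)\check K(g\xi).$$

The Fourier transform of $W$ is $iw$. The other tuning constants are

$$\ell=\log(1/g),\quad\omega=e^{\sqrt\ell},\quad h=g/\omega,\quad s=g^{2m-2}\omega^{-3},\quad B=\gamma^{-1}\log(1/s).$$

With $\hat f(x)=n^{-1}\sum K_h(x-X_i)$, let

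$$\hat q_\tau(y)=\max\big\{s,\tfrac12[\hat f(\tau+y)+\hat f(\tau-y)]\big\},\qquad\tilde a_\tau=-W*\log\hat q_\tau .$$

Let $\hat a_\tau(y)$ be $\tilde a_\tau(y)$ truncated at $\pm\delta\omega(B-|y|)_+$. Our estimate is

$$\hat\theta_n=\bar\theta_n+\frac12\int_{\bar\theta_n-d_n}^{\bar\theta_n+d_n}\operatorname{sgn}T(\tau)\,d\tau,\qquad T(\tau)=\sum_i\hat a_\tau(X_i-\tau).$$

Here $\bar\theta_n$ is the sample median and $d_n=C_*\{\delta+(n^{-1}\log n)^{1/2}\}$, where $C_*$ is a sufficiently large constant depending on $\mathcal F$. If $T$ decreases through zero on the range of integration, then $\hat\theta_n$ is its root.

**(A.5)** $g\asymp\max(\delta,g_n)$ and $\limsup_n\sup_\xi|w(\xi)|<1$.

**Theorem 1.** *Under* (A.1) *and* (A.3)–(A.5), $\sup_{f\in\mathcal F}\mathrm{Loss}(\hat\theta_n,f)\le(1+o(1))\Lambda$, *where*

$$\Lambda=\frac L{\delta^2}\sup_{\xi>0}\frac{\{\sin\delta\xi-w(\xi)\cos\delta\xi\}^2}{\xi^{2m}\{1-w(\xi)^2\}}+\frac B{\pi n\delta^2}\int_0^\infty\log\frac1{1-w(\xi)^2}\,d\xi.\tag{3.2}$$

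If $\delta/g\to0$, the substitution $x=g\xi$ gives

$$\Lambda\sim Lg^{2m-2}\sup_{x>0}\frac{\{1-\check K(x)\}^2}{x^{2m-2}}+\frac B{ng^3}\int(K')^2.\tag{3.3}$$

For $f\asymp e^{-\gamma|x|}$ we have $B\sim2\int f^2/(s+2f)^2$. The last term of (3.3) is then $I^2$ times the $n^{-1}g^{-3}$ term of Mammen and Park, and the first term replaces their $g^4$ term. We follow them in using a second, smaller bandwidth $h$, but here it does not enter the bound. When $\delta$ is comparable with $g$, the full expression (3.2) is needed.

## 4. The minimax loss of efficiency

Let $\lambda_m=\max_{u>0}(-\cos2u)/u^{2m}$. For example, $\lambda_3\approx0.44$ and $\lambda_5\approx0.68$. For $\lambda>\lambda_m$ and $u>0$, write $y=\lambda u^{2m}$ and

$$w_\lambda(u)=\left(\frac{|\sin u\cos u|-\sqrt{y(y+\cos2u)}}{\cos^2u+y}\right)_+,\qquad G(\lambda)=\int_0^\infty\log\frac1{1-w_\lambda(u)^2}\,du .$$

With $B_n=(2m-2)\log n/\{(2m+1)\gamma\}$, define

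$$\Lambda^*=\inf_{\lambda>\lambda_m}\Big\{L\lambda\,\delta^{2m-2}+\frac{B_n}{\pi n\delta^3}\,G(\lambda)\Big\}.\tag{4.1}$$

**Theorem 2.** *Under* (A.1)–(A.3),

$$\inf_{\tilde\theta}\sup_{f\in\mathcal F}\mathrm{Loss}(\tilde\theta,f)\sim\Lambda^*,$$

*where the infimum is over all estimates. If $\delta/g_n$ converges in $[0,\infty]$, then for each $\eta>0$ there are $K$ and $g$ for which the maximal loss of $\hat\theta_n$ is eventually at most $(1+\eta)\Lambda^*$.*

**Corollary 1.** *Under* (A.1)–(A.3), *the minimax loss has order $\max(\delta,g_n)^{2m-2}$.*

(i) *If $\delta/g_n\to0$, then*

$$\Lambda^*\sim\tfrac13\{(2m+1)L\}^{3/(2m+1)}\Big\{\frac{(m-1)B_n}{\pi(m+2)n}\Big\}^{(2m-2)/(2m+1)}.$$

(ii) *If $\delta/g_n\to\infty$, then $\Lambda^*\sim\lambda_mL\delta^{2m-2}$.*

This loss is entirely due to ignorance of $f$, because for known $f$ the benchmark can be reached with a negligible loss.

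**Proposition 1.** *Under* (A.1) *and* (A.3), $\sup_{f\in\mathcal F}\inf_{\tilde\theta}\mathrm{Loss}(\tilde\theta,f)=o(\Lambda^*)$.

The transition takes place at error probabilities with $\log(1/\alpha)\asymp ng_n^2$. Below it, the bandwidth that attains the bound does not depend on the confidence level. Above it, that bandwidth is proportional to $\delta$. The reason is visible in (3.1). A perturbation of $\phi$ with frequency $\xi$ enters $\log q_\delta$ with the factor $\cos\delta\xi$, and it enters $a_\delta$ with the factor $\sin\delta\xi$. When $\cos2\delta\xi<0$, it affects the signs of the observations more than their absolute values reveal.

These results concern the criterion (1.1), and we claim no expansion of the ordinary variance. The estimate uses $\delta$ and the constants of the class. Heavy tails and data-driven bandwidths are not treated.

## 5. Proofs

Put $t=n\delta^2$, $r=g^{2m-2}$, $\kappa=\delta/g$ and $\rho=\rho_\delta$. Remainders are uniform in $f\in\mathcal F$ and $0\le u\le2d_n$. We pass to subsequences freely, and $\eta>0$ is small and fixed. Besides the Bernstein and Berry–Esseen inequalities, we use two standard results.

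**(M)** (Moser, 1966) If $|k|\le1$ on $[0,1]$, then for $j\le m$ the $L_2[0,1]$ norms of $k^{(j)}$ and $(e^k)^{(j)}$ are at most $C(1+\|k^{(m)}\|_2)$.

**(T)** (Talagrand's inequality; Klein and Rio, 2005) Let $S$ be a sum of independent centred vectors of norm at most $b$, and let $v$ be the largest eigenvalue of its covariance. Then

$$P(\,||S|-E|S||>x)\le2\exp\{-x^2/(2v+4bE|S|+3bx)\}.$$

We first record some consequences of the assumptions. We have $\ell^C=o(\omega)$, $\omega=g^{-o(1)}$ and $d_n\le C\min(g,\delta\sqrt\ell)$. For $|y|\le B+3$ and $|y-y'|\le Cg$, (2.1) gives

$$|\psi(y)|\le\ell^C,\qquad|a_u(y)|\le\delta\omega,\qquad q_u(y)/f(y')=1+O(g\ell^C).\tag{5.1}$$

Apply (M), after centring and rescaling, on intervals of length $\ell^{-C}$ on which $\log q_u$ and $\phi$ vary by at most one. Summing over these intervals and using (2.2) gives

$$\int_{|y|\le B+2}\{(q_u^{(j)})^2/q_u+(\phi'')^2f\}\le\ell^C\qquad(j\le m).\tag{5.2}$$

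By (2.1), $c\le I\le C$ and $f$ is bounded below on compact sets. Since $m\ge3$, $\phi''$ is bounded on compact sets. Thus $\psi$ is locally equicontinuous with a polynomial envelope, and dominated convergence applies uniformly over $\mathcal F$. As $\rho_0'=0$ and $\rho_u''=-4\int(\sqrt f)'(y-u)(\sqrt f)'(y+u)dy$, we obtain

$$(\log\rho_u)'=-u(I+o(1)),\qquad\int a_\delta^2q_\delta\sim\delta^2I,\qquad\int|a_\delta|^3q_\delta\le C\delta^3.\tag{5.3}$$

Define the normalized excess probability

$$\mathcal E=\tfrac12(2\pi tI)^{1/2}\rho^{-n}\{\alpha(\tilde\theta,f)-\alpha^*(f)\}.$$

**Lemma 1.** (a) *For every $\tilde\theta$ there is a test $\varphi$ such that $E_{-\delta,f}\varphi+E_{\delta,f}(1-\varphi)\le\alpha(\tilde\theta,f)$ for all $f$.*

(b) *Let $0<x=o(t)$. If $\mathcal E\le(1+o(1))(e^{x/2}-1)$, then $t\,\mathrm{Loss}\le(1+o(1))x$. The same holds with both inequalities reversed.*

**Proof.** (a) Average $1\{\tilde\theta(X_1+\tau,\dots,X_n+\tau)>\tau\}$ over $\tau\in[0,M]$. The set $\{\tilde\theta=\tau\}$ has positive Lebesgue measure for only countably many $\tau$. Hence the two error probabilities of this test add up to at most $(1+2\delta/M)\alpha$. Take a weak\* limit as $M\to\infty$.

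(b) Let $U=\sum a_\delta(X_i)$, and let $E_q$ refer to sampling from $q_\delta$. Put $\mathcal M(v)=Ee^{-|\mathrm N(0,v)|}=2e^{v/2}\Phi(-\sqrt v)$. By (3.1), (5.3) and Berry–Esseen,

$$\alpha^*=\rho^nE_qe^{-|U|}\sim\rho^n\mathcal M(tI),\qquad n\log\rho\sim-tI/2 .$$

Also $\alpha^*=e^{-z/2}\mathcal M(z)$ with $z=tJ(\alpha^*)$. Therefore $z\sim tI$, and then $e^{-z/2}\sim\rho^n$. It follows that

$$2\Phi(-\sqrt{z-x})-\alpha^*=\int_{z-x}^z\frac{e^{-y/2}}{\sqrt{2\pi y}}\,dy\sim\frac{2\rho^n}{\sqrt{2\pi tI}}(e^{x/2}-1).$$

The claim follows from monotonicity and the inequality $(1+\eta)(e^x-1)\le e^{(1+\eta)x}-1$. □

### Proof of Theorem 1

Put $R=t\Lambda$ and $\mathcal B=[-B-1,B+1]$. Under $\tilde P_u$, let the $X_i$ form a Poisson process with intensity $nq_u$ on $\mathcal B$ and $nf(\cdot+u)/\rho_u$ elsewhere. The definitions of $\hat f$ and $T$ are unchanged. We drop the index $\tau$ when $\tau=0$, and set

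$$S_u=\sum_{X_i\in\mathcal B}(\hat a-a_u)^2(X_i).$$

Obtain $\Lambda_p$ from (3.2) by replacing $1-w^2$ with $1-pw^2$ in both terms and dividing the second term by $p$. Call $p=p_n\ge1$ *admissible* if $\limsup p\sup w^2<1$. Since $\sup|w|\asymp\kappa$, an admissible $p$ satisfies $p\kappa^2\le C$, and the substitution $x=g\xi$ shows that $\Lambda_p\asymp r$.

In particular $R\asymp\kappa^2ng^{2m}$, where $ng^{2m}\ge n^c$. Hence

$$R\le\log^2n\quad\text{implies}\quad g\asymp g_n,\quad\ell\asymp\log n,\quad d_n\le g^{3/2}\ell^C.\tag{5.4}$$

The proof rests on four lemmas. In the first three, $\delta\le u\le2d_n$.

**Lemma 2.** *For admissible $p$,*

$$\tilde E_ue^{pS_u/2}\le2\exp\Big[(1+o(1))\frac{pn}2\{\delta\Lambda_p^{1/2}+(u-\delta)I^{1/2}\}^2\Big].$$

**Lemma 3.** *There is $c=c(\eta)>0$ such that, for large $n$ and every event $A$,*

$$P_{-u}(T(0)\ge-1,\ A)\le\rho^nn^Ce^{(1+\eta)R/2}\tilde P_u(A)^c.$$

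**Lemma 4.** *If $R\le\log^2n$, then $T$ is strictly decreasing on $[-2d_n,2d_n]$, except on an event of $\tilde P_u$-probability at most $e^{-c\log^3n}$.*

**Lemma 5.** *Let $U=\sum x_i\epsilon_i$ and $D=\sum y_i\epsilon_i$, where the $\epsilon_i$ are independent fair signs. Suppose that $v=\sum x_i^2$, $\sum y_i^2\le\sigma^2=o(v)$ and $\max(|x_i|+|y_i|)=o(\sigma\wedge1)$. Then*

$$E[2\sinh|U|;\ U(U+D)<0]\le2(2\pi v)^{-1/2}\{e^{(1+o(1))\sigma^2/2}-1\}.$$

By equivariance and symmetry, $\alpha=2P_0(\hat\theta_n>\delta)$. Call a probability *negligible* if it is $O(\rho^nn^{-2})$. Such a probability contributes $o(R)$ to $\mathcal E$. The binomial bound $P_0(|\bar\theta_n|>d_n)\le2e^{-cnd_n^2}$ is negligible when $C_*$ is large.

If $|\bar\theta_n|\le d_n$ and $\hat\theta_n>\delta$, then $T(\tau)\ge0$ for some $\tau\in(\delta,2d_n]$. The function $T$ always has Lipschitz constant at most $n^C$. So $T(u)\ge-1$ for some $u$ in a fixed grid of $n^C$ points in $[\delta,2d_n]$. We shift the sample by $-u$ and apply Lemma 3 to get $\mathcal E\le n^Ce^{(1+\eta)R/2}$. By Lemma 1, this proves the theorem when $R>\log^2n$.

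Now let $R\le\log^2n$. The same union bound, with Lemma 4, shows that we may neglect the case where $T$ is not strictly decreasing on $[\delta,2d_n]$. Thus $\alpha\le2P_{-\delta}(T(0)>0)$, up to a negligible term. With $U=\sum a_\delta(X_i)$, (3.1) and symmetry give

$$2P_{-\delta}(T(0)>0)-\alpha^*\le\rho^nE_q[2\sinh|U|;\ UT(0)<0].\tag{5.5}$$

Let $A_0$ be the event that

$$\max|X_i|\le\log^3n,\qquad\sum a_\delta^2(X_i)\ge(1-\eta)tI,\qquad\sum(\hat a-a_\delta)^2(X_i)\le(1+\eta)R .$$

We claim that $\tilde P_\delta(A_0^c)\le e^{-c\log^3n}$. For the first two conditions this follows from (2.1) and Bernstein's inequality.

For the third, take $p=c_\eta\kappa^{-2}$ with $c_\eta$ so small that $\Lambda_p\le(1+\eta/4)\Lambda$. Lemma 2 and Markov's inequality give $\tilde P_\delta(S_\delta>(1+\eta/2)R)\le2e^{-cpR}$, and $pR\ge n^c$. Except with probability $e^{-n^c}$, at most $ns\omega$ points lie outside $\mathcal B$. Under the first condition they contribute at most $ns\omega\delta^2\log^Cn=o(R)$. This proves the claim.

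The part of (5.5) on $A_0^c$ is at most $2P_{-\delta}(T(0)>0,A_0^c)$, which is negligible by Lemma 3. The event $A_0$ and the odd function $\hat a$ depend only on the $|X_i|$. Given these, the signs are independent and fair under $E_q$. On $A_0$, Lemma 5 applies with $D=T(0)-U$ and $\sigma^2=(1+\eta)R$, because all coefficients are at most $\delta n^{o(1)}=o(\sigma\wedge1)$. Hence $\mathcal E\le e^{(1+C\eta)R/2}-1$, and Lemma 1 completes the proof. □

**Proof of Lemma 2.** Write $q=q_u$ and $\Omega=tr+n(u-\delta)^2$. The function $W$ is supported in $[-Cg,Cg]$, and $|W^{(j)}|\le C\kappa g^{-j-1}$.

*Step 1: cells.* Partition $\mathcal B$ into cells $\mathcal C_j=\{y\in\mathcal B:jh\le|y|<(j+1)h\}$, with counts $N_j$ and expected counts $n_j$. Let $\Delta_j$ be the largest absolute difference between count and expected count over intervals contained in $\mathcal C_j$. Put $\zeta_j=\Delta_j^2/(n_j+\Delta_j)$ and $\Xi=\sum\zeta_j$.

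The $\zeta_j$ are independent, and $N_j\le3n_j+4\zeta_j$. The maximal form of Bernstein's inequality gives $\tilde P_u(\zeta_j>x)\le Ce^{-cx}$. Therefore

$$\tilde E_ue^{x\Xi}\le e^{CxB/h}\qquad(0\le x\le c).\tag{5.6}$$

Call a quantity *small* if it is at most $o(\Omega)+C\kappa^2\omega^{-2}\Xi$.

A cell is *good* if it lies in $[-B,B]$, $q\ge2s$ on it, and $\Delta_j\le n_j/\omega$. Let $H$ be the union of those cells in $[1-B,B-1]$ for which every cell within distance $C_Kg$ is good. Here $C_K$ is twice the radius of the support of $K$.

Consider a cell outside $H$. Either $q\le Cs$ on it, or it is one of the $C\omega$ neighbours of a cell with $\Delta_k>n_k/\omega$, and then $n_k\le2\omega^2\zeta_k$. So $\mathcal B\setminus H$ contains at most $C(nsB+\omega^3\Xi)$ points. Each contributes at most $C(\delta\omega B)^2$ to $S_u$, and the total is small.

By (5.1), on $H$ we have $|\hat a-a_u|\le|F|$, where

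$$F=\tilde a-a_u=\beta_u-W*\log(\hat q/q),\qquad\beta_u=-W*\log q_u-a_u .$$

*Step 2: bias.* The function $\beta_\delta$ is the convolution of $\phi$ with a signed measure on $[-Cg,Cg]$. The Fourier transform of this measure is $i(\sin\delta\xi-w\cos\delta\xi)=O(\xi^{m+1})$, and its primitive has $L_1$ norm at most $C\delta$. Hence $\beta_\delta=M*\phi^{(m)}$, where $M$ is supported in $[-Cg,Cg]$ and $\|M^{(j)}\|_1\le C\delta g^{m-1-j}$ for $j=0,1$. The transform of $M$ has modulus $|\sin\delta\xi-w\cos\delta\xi|/|\xi|^m$.

Next,

$$\partial_u\beta_u=\tfrac12W*\{\psi(\cdot+u)-\psi(\cdot-u)\}-\tfrac12\{\psi(\cdot+u)+\psi(\cdot-u)\}=-\psi+o(1)$$

in $L_2(f)$. Put $\beta^*=M*(\sqrt f\phi^{(m)})-(u-\delta)\sqrt f\psi$. By (5.1) and (5.2),

$$n\int_H(\sqrt q\beta_u-\beta^*)^2=o(\Omega),\qquad nh^2\int_H(\beta_u')^2q=o(\Omega).\tag{5.7}$$

*Step 3: linearization.* Let $\nu$ be the centred counting measure plus its reflection, divided by $2n$. Put $z=(K_h*\nu)/q$ and $z_0=(K_h*q)/q-1$. On $H+\operatorname{supp}W$, integration by parts and (5.2) give

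$$|z|\le C/\omega,\quad n\int z^2q\le C\Xi,\quad z_0=o(1),\quad\int z_0^2q\le h^{2m}\ell^C .$$

On this set the floor $s$ is therefore inactive, and $\log(\hat q/q)=z+O(z^2+|z_0|)$. The contribution of the remainder to $\sqrt{nq}\,F$ has small squared norm.

Let $e_j=(2h)^{-1/2}1_{\mathcal C_j}$ and $Y=\sum Y_je_j$, where $Y_j=n_j^{-1/2}(N_j-n_j)$ if $\mathcal C_j$ is good and $Y_j=0$ otherwise. For $y\in H$,

$$\sqrt{nq(y)}\,(W*z)(y)=\sqrt n\int k_y\,d\nu,\qquad k_y=\sqrt{q(y)}\;K_h*\{W(y-\cdot)/q\}.$$

On either half $\mathcal J$ of a cell $\mathcal C_j$, compare $k_y$ with the constant $(2nh/n_j)^{1/2}h^{-1}\int_{\mathcal J}W(y-x)dx$. By (5.1), the difference is $O(\kappa/\{\omega g\sqrt{q(y)}\})$ in supremum norm and in variation. These constants produce exactly $(W*Y)(y)$. The error is at most $C\kappa/\omega$ times the average of $\sum\sqrt{\zeta_j}e_j$ over $[y-Cg,y+Cg]$, so its squared norm is small.

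Thus $\int_H\{\sqrt{nq}F-\sqrt n\beta^*+W*Y\}^2$ is small. So is $nh^2\int_H(F')^2q$, by (5.7) and $\|W'\|_1\le C\kappa/g$. Integration by parts on each half-cell also gives

$$\sum_{X_i\in H}F^2(X_i)\le n\int_HF^2q+C\omega^{-1}n\int_H\{F^2+h^2(F')^2\}q .$$

Altogether,

$$S_u\le(1+\eta)\|\sqrt n\beta^*-W*Y\|_2^2+o(\Omega)+C_\eta\kappa^2\omega^{-2}\Xi.\tag{5.8}$$

We separate the last term by Hölder's inequality, with exponent $1+\eta$ on the first term. By (5.6), it costs a factor $\exp\{C_\eta p\delta^2B/(g^3\omega)\}=e^{o(p\Omega)}$.

*Step 4: Gaussian comparison.* A cell that can be good has $n_j\ge nsh\ge1/g$. So the probabilities $\pi_j=\tilde P_u(\Delta_j>n_j/\omega)$ of these cells have sum $o(1)$. For all real $x$,

$$\tilde E_ue^{xY_j}\le(1+\pi_j)e^{(1+\eta)x^2/2}.$$

For $|x|\le4\sqrt{n_j}/\omega$ this follows from the Poisson moment generating function. For larger $|x|$ it follows from $|Y_j|\le|x|/2$.

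The exponential of a convex quadratic is a positive mixture of exponentials of linear functions. At the cost of a factor 2, we may therefore replace the $Y_j$ by independent $\mathrm N(0,1+\eta)$ variables. Let $p'=p(1+\eta)^3$, let $\mathsf W$ denote convolution with $W$, and let $\Pi$ be the projection on the span of these $e_j$. Since $\mathsf W\Pi\mathsf W^*\le\mathsf W\mathsf W^*$, the Gaussian expectation is at most

$$\det(1-p'\Pi\mathsf W^*\mathsf W\Pi)^{-1/2}\exp\Big\{\frac{p'n}2\|(1-p'\mathsf W\mathsf W^*)^{-1/2}\beta^*\|_2^2\Big\}.$$

Let $k=-\log(1-p'w^2)$ and $y_j=(j+\frac12)h$. The squared Fourier transform of $e_j$ is at most $h(1+\cos2y_j\xi)$. Jensen's inequality, applied in an eigenbasis, gives

$$-\log\det(1-p'\Pi\mathsf W^*\mathsf W\Pi)\le\sum_j\frac h{2\pi}\int k(\xi)(1+\cos2y_j\xi)d\xi\le(1+o(1))\frac B\pi\int_0^\infty k .$$

In the last step, the cosine terms with $y_j\ge1$ are handled by parts, using $\|k'\|_1\le Cg\|k\|_1$.

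Finally, $\sqrt p\,\|W*(\sqrt f\psi)\|_2\to0$, because $\int W=0$ and $\sqrt p\|W\|_1\le C$. By Plancherel's formula and (2.2), the norm in the exponent is at most

$$\Big\{L\sup_\xi\frac{(\sin\delta\xi-w\cos\delta\xi)^2}{\xi^{2m}(1-p'w^2)}\Big\}^{1/2}+(u-\delta)(I^{1/2}+o(1)).$$

Since $\Lambda_{p'}\le(1+C\eta)\Lambda_p$ and $\eta$ is arbitrary, the lemma follows. □

**Proof of Lemma 3.** The total intensity of $\tilde P_u$ exceeds $n$ by

$$n\int_{\mathcal B^c}(\cosh a_u-1)q_u\le nu^2s\ell^C=o(R+\log n).$$

Let $U^\circ=\sum_{X_i\in\mathcal B}a_u(X_i)$. Compare densities on configurations of $n$ points, using (3.1) and $n!\le e\sqrt n(n/e)^n$. This gives

$$P_{-u}(T(0)\ge-1,A)\le n^Ce^{o(R)}\rho_u^n\,\tilde E_u[e^{T(0)-U^\circ};A].$$

Given the $|X_i|$, the signs in $\mathcal B$ are fair, so $\tilde E_ue^{\sqrt p(T(0)-U^\circ)}\le\tilde E_ue^{pS_u/2}$. Fix $p>1$ close to one. By Hölder's inequality, Lemma 2 and (5.3), the bound is at most $n^C\rho^n\tilde P_u(A)^c$ times the exponential of

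$$\tfrac12(p+o(1))t\Lambda_p+\tfrac12nI(u-\delta)\{p(u-\delta)-(u+\delta)+o(u)\}.$$

If $u\le4C_*\delta$, the second term is nonpositive for $p$ close enough to one. Otherwise $nu^2\le C\log n$, and the term is absorbed in $n^C$. □

**Proof of Lemma 4.** We use (5.4) and the notation of the proof of Lemma 2. Write $\lesssim$ for inequality up to a factor $n^{o(1)}$. We may assume that $\max\zeta_j\le\log^3n$. Then, for $|x|\le B+\frac12$ and $j=0,1$,

$$|\hat f^{(j)}-K_h*q^{(j)}|\lesssim g^{1-j}\{r(q\vee s)\}^{1/2}.\tag{5.9}$$

Before truncation, the $i$th summand of $T$ has derivative $-(W*\hat\psi_\tau)(X_i)$ for almost all $\tau$. Here $\hat\psi_\tau(x)=\hat f'(2\tau-x)/\hat q_\tau(x-\tau)$ where the floor is inactive, and $\hat\psi_\tau(x)=0$ elsewhere. By (5.9), $|\hat\psi_\tau|\lesssim1$. Hence each truncated summand has Lipschitz constant $\lesssim\kappa$.

Let $H_1=\{q\ge g^{3/2}\}$. The number of points in $\mathcal B\setminus H_1$ is $\lesssim ng^{3/2}$, so they contribute $o(n\delta)$ to $T'$.

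Write $W=\delta W_0'$, where $\int W_0=1$ and $\|W_0\|_1\le C$. On the $Cg$-neighbourhood of $H_1$, the floor is inactive and $\log\hat q_\tau(\cdot-\tau)$ has derivative at most $\ell^C$ in absolute value. So there is no truncation on $H_1$. Put $\psi_q=-q'/q$. By (5.9), (5.2) and $r\le g^4$, integration over this neighbourhood gives

$$\int|\hat\psi_\tau-\psi_q|\,q\le g^{5/4}n^{o(1)}+(h+d_n)\ell^C=o(g).$$

An interval of length $Cg$ in it contains at most $Cngq$ points. Therefore, uniformly in $\tau$,

$$T'(\tau)=-\sum_{X_i\in H_1}(W*\psi_q)(X_i)+o(n\delta).$$

By parts, the sum has mean $n\delta\int_{-B}^B(W_0*\psi_q)\psi_qq+o(n\delta)\sim n\delta I$. Its terms are $\lesssim\kappa$. By Bernstein's inequality, it exceeds $n\delta I/2$ except with probability $e^{-n^c}$. □

**Proof of Lemma 5.** The event in question implies $|U|\le|D|$. For fixed real $z$, tilt the law of the signs by $e^{zD/(\sigma\wedge1)}$. The signs stay independent, $U$ has variance $v(1+o(1))$, and the Berry–Esseen error for $U$ is $o((\sigma\wedge1)v^{-1/2})$.

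Suppose first that $\sigma\to\infty$. For every unit interval $\mathcal J$ we get $E[e^{zD};U\in\mathcal J]\le Cv^{-1/2}e^{z^2\sigma^2/2}$. On the event, $2\sinh|U|\le e^{(1+\eta)|D|-\eta|U|}$. Summing over unit intervals gives the bound $C_\eta v^{-1/2}e^{(1+\eta)^2\sigma^2/2}$, which suffices.

Now suppose that $\sigma$ has a finite limit and that $\sigma^{-2}\{\sum y_i^2-(\sum x_iy_i)^2/v\}\to k\in[0,1]$. The tilted mean of $U$ is $z\sum x_iy_i/\sigma+o(\sqrt v)$. So, for bounded intervals $\mathcal J$,

$$\sigma^{-1}\sqrt{2\pi v}\;E[e^{zD/\sigma};\ U/\sigma\in\mathcal J]\to|\mathcal J|e^{kz^2/2}.$$

The left side is also bounded uniformly over unit intervals. Thus $\sigma^{-1}\sqrt{2\pi v}$ times the law of $(U,D)/\sigma$ converges to the product of Lebesgue measure and $\mathrm N(0,k)$. The convergence holds for almost everywhere continuous functions of $(x,y)$ bounded by $Ce^{C|y|-|x|}$.

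With $Z$ distributed as $\mathrm N(0,k)$, the expectation in the lemma therefore equals

$$\frac{\sigma^2}{\sqrt{2\pi v}}\Big\{E\int_0^{|Z|}\frac{2\sinh\sigma x}\sigma\,dx+o(1)\Big\}=\frac{2(e^{k\sigma^2/2}-1)+o(\sigma^2)}{\sqrt{2\pi v}}.\qquad\square$$

### Proof of Corollary 1

We only have to evaluate $\Lambda^*$, and this does not use Theorem 2. Put $\mathsf s=|\sin u|$ and $\mathsf c=|\cos u|$. As $w$ runs from $0$ to $\min(\mathsf s/\mathsf c,\mathsf c/\mathsf s)$, the ratio $(\mathsf s-w\mathsf c)^2/(1-w^2)$ decreases from $\mathsf s^2$ to $(-\cos2u)_+<y$. Solving a quadratic shows that $w_\lambda(u)$ is the least $w\ge0$ with

$$(\mathsf s-w\mathsf c)^2\le y(1-w^2).\tag{5.10}$$

So $w_\lambda$ is continuous and less than one. It has bounded support and vanishes near the positive zeros of $\sin2u$. The function $G$ is finite, positive and decreasing. This gives (ii), and the order of $\Lambda^*$ when $\delta\asymp g_n$.

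If $\delta/g_n\to0$, the infimum is approached with $\lambda\to\infty$. With $u_0=\lambda^{-1/(2m-2)}$ we have, uniformly in $x$,

$$w_\lambda(u_0x)/u_0\to(x-x^m)_+,\qquad\text{so that}\qquad G(\lambda)\sim\frac{2(m-1)^2u_0^3}{3(m+2)(2m+1)}.\tag{5.11}$$

Minimizing over $g=\delta/u_0$ yields (i). The minimizer is

$$g^*=\Big\{\frac{(m-1)B_n}{\pi(m+2)(2m+1)Ln}\Big\}^{1/(2m+1)}.\qquad\square$$

### Proof of Proposition 1

Take $g=\max(\delta,g_n)$, and replace $\tilde a_\tau$ by the nonrandom function $K_g*a_\delta$. For $p=O(\kappa^{-2})$, the Poisson Laplace functional gives

$$\log\tilde E_ue^{pS_u/2}\sim\tfrac12pn\int_{\mathcal B}(\hat a-a_u)^2q_u .$$

The argument of Step 2 then yields Lemma 2 with $\Lambda_p$ replaced by $Lr\sup_x\{1-\check K(x)\}^2/x^{2m-2}$. The proof of Lemma 4 applies with $W_0=(2\delta)^{-1}1_{[-\delta,\delta]}*K_g$ and $\hat\psi_\tau=\psi(\cdot-\tau)$. The proof of Theorem 1 therefore bounds the loss by this new quantity. Replacing $K$ by $K_\eta$ multiplies it by $\eta^{2m-2}$. □

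### Proof of Theorem 2

We may assume that $\delta/g_n\to\kappa_0\in[0,\infty]$.

**Upper bound.** If $\kappa_0=0$, take $g=g^*$ and $k_0(x)=(1-|x|^{m-1})_+$. Otherwise take $g=\delta$, fix a nearly optimal $\lambda$, and let $k_0$ be the even extension of $\operatorname{sgn}(\sin2x)w_\lambda(x)/\tan_m(x)$ from $x>0$.

With $k_0$ in place of $\check K$, formula (3.3) in the first case and (3.2) in the second is at most $(1+\eta)\Lambda^*$. This follows from (5.11) and (5.10). Note that $B\sim B_n$ if $\kappa_0<\infty$, and that the variance term is negligible if $\kappa_0=\infty$.

It remains to satisfy (A.4). For each $x$, the values of $\check K(x)$ that respect the bound on the supremum form an interval, and this interval contains 1 when $x$ is small. We may therefore change $k_0$ on a short interval so that it equals 1 near zero, and then mollify it. Its inverse Fourier transform is an even Schwartz function with the required moments. Cutting off and correcting finitely many moments gives a kernel $K$ satisfying (A.4). This changes the transform by an arbitrarily small multiple of $\min(|x|^m,|x|^{-m-1})$. Each step increases the bound by an arbitrarily small fraction, and Theorem 1 applies.

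**A base density for the lower bound.** Let $f_0$ be the mixture of the normal density in (A.2) with $(\gamma/\pi)\operatorname{sech}(\gamma x)$, the latter having a small fixed weight. Then $f_0\asymp e^{-\gamma|x|}$, (2.1) holds with slack, and all derivatives of $\phi_0=\log f_0$ are bounded.

Uniformly in the weight, $|\phi_0^{(m)}|\le C(1+|x|)^m$. By dominated convergence, $\int(\phi_0^{(m)})^2f_0$ tends to zero with the weight. So we can choose $f_0$ with the following property. If $v$ is smooth and even and

$$\|v\|_\infty+\|v'\|_\infty\to0,\qquad\int(v^{(m)})^2f_0\le(1-\eta)L+o(1),\tag{5.12}$$

then the density proportional to $f_0e^v$ eventually lies in $\mathcal F$, and its information tends to that of $f_0$.

From now on, $q$ and $a$ are the functions $q_\delta$ and $a_\delta$ of $f_0$, and $E_0$ refers to sampling from $q$. Put $v^\pm=\frac12\{v(\cdot-\delta)\pm v(\cdot+\delta)\}$. For the perturbed density, the functions in (3.1) are $qe^{v^+}/E_0e^{v^+}$ and $a+v^-$. Fix an estimate, and let $\varphi$ be the test of Lemma 1(a).

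**Lower bound for $\kappa_0=\infty$.** The maximum defining $\lambda_m$ is attained at some $u_*\in(\pi/4,\pi/2)$. Let $L'=(1-\eta)L$, and let $\chi$ be smooth, even and compactly supported, with $\int\chi^2=1$. Put

$$v(x)=\sqrt{2L'}\,(\delta/u_*)^m\chi(x)f_0(x)^{-1/2}\cos(u_*x/\delta).$$

Both $v$ and $-v$ satisfy (5.12). Call the resulting densities $f_1$ and $f_2$. We have

$$nE_0\{(v^-)^2-(v^+)^2\}\sim R':=nL'\lambda_m\delta^{2m}\ge n^c.$$

By repeated integration by parts, $E_0v^+$ and $E_0av^-$ are $O(\delta^j)$ for every $j$. Compare $f_1$ centred at $\delta$ with $f_2$ centred at $-\delta$. By (3.1),

$$\sum_{j=1}^2\frac{\alpha(\tilde\theta,f_j)}{\rho(f_j)^n}\ge\Big(\frac{E_0e^{v^-}}{\max_\pm E_0e^{\pm v^+}}\Big)^nE'\exp\Big\{-\Big|\sum_i(a+v^+)(X_i)\Big|\Big\},$$

where $E'$ refers to sampling from the density proportional to $qe^{v^-}$.

The first factor is $e^{(1+o(1))R'/2}$. The sum in the second factor has mean $O(n\delta^{2m+1})=o(R')$. By Berry–Esseen, it lies within one of its mean with probability at least $ct^{-1/2}$. Since $\alpha^*\le\rho^n$, one of the two densities has $\mathcal E\ge e^{(1+o(1))R'/2}$. Lemma 1(b) gives the bound.

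**Lower bound for $\kappa_0<\infty$.** Take $g=g_n$ and $b=(1-\eta)B_n$.

*Step 1: variances.* Where $w=w_\lambda(u)>0$, equality holds in (5.10), and also $(\mathsf c-w\mathsf s)^2=(y+\cos2u)(1-w^2)$. Define

$$\Sigma=\frac w{\mathsf{sc}},\quad A_1=(\Sigma^{-1}-\mathsf c^2)^{-1},\quad A_2=(\Sigma^{-1}-\mathsf s^2)^{-1},\quad V=A_1+A_2-\Sigma,$$

and put $V=0$ where $w=0$. Direct calculation gives

$$V=\frac w{\sqrt{y(y+\cos2u)}},\qquad\frac1V=\frac1\Sigma-\mathsf c^2-y,\qquad\frac{A_1A_2}{\Sigma V}=\frac1{1-w^2}.\tag{5.13}$$

The integral $\int_0^\infty u^{2m}Vdu$ is positive and continuous in $\lambda$. By (5.11), it has order $u_0^{2m+1}$ as $\lambda\to\infty$. It tends to infinity as $\lambda\downarrow\lambda_m$, by Fatou's lemma: in the limit, $y+\cos2u=O((u-u_*)^2)$ while $w(u_*)=\cot u_*>0$. So we can choose $\lambda$, depending on $n$, such that

$$\frac b{\pi\delta^{2m+1}}\int_0^\infty u^{2m}V\,du=(1-3\eta)nL .$$

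If $\kappa_0>0$, then $\lambda$ stays in a compact subset of $(\lambda_m,\infty)$. If $\kappa_0=0$, then $u_0\asymp\kappa$.

We use the frequencies $\xi_k=\pi k/b$ for which $g\xi_k\ge\epsilon$ and $w_\lambda(\delta\xi_k)>0$. Their number is $N\asymp\ell/g\asymp ng^{2m}$. An index $k$ denotes evaluation at $u=\delta\xi_k$. By (5.10) and (5.11), $\Sigma_k\max(\mathsf s_k^2,\mathsf c_k^2)\le1-c$. For a small fixed $\epsilon>0$, Riemann sums give

$$\bar Q:=\sum\xi_k^{2m}V_k\le(1-3\eta+o(1))nL,$$

$$R':=\sum\{y_kV_k-\log(1-w_k^2)\}\ge(1-4\eta)t\Lambda^*.\tag{5.14}$$

Moreover $\bar Q\asymp n$ and $R'\asymp\sum\Sigma_k\mathsf s_k^2\asymp\kappa^2N\asymp tr$. If $\kappa_0=0$, then $R'\sim\sum\Sigma_k\mathsf s_k^2$, because $yV=w(\mathsf s-w\mathsf c)/(\mathsf c-w\mathsf s)$. Below, $\Sigma$ denotes the matrix $\operatorname{diag}(\Sigma_k)$.

*Step 2: perturbations.* Let $0\le\chi\le1$ be smooth and even, equal to 1 on $[2-b,b-2]$ and to 0 off $[1-b,b-1]$, with derivatives bounded uniformly in $n$. For $\vartheta\in\mathbb R^N$, put

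$$v_\vartheta(x)=\chi(x)\{nbf_0(x)\}^{-1/2}\sum\vartheta_k\cos\xi_kx .$$

Let $\Theta_0$ be the set where $\sup_x|\sum\vartheta_k(g\xi_k)^je^{i\xi_kx}|\le\ell\sqrt N$ for $j=0,1$. Let

$$\Theta=\Big\{\vartheta\in\Theta_0:\ \Big|\sum\xi_k^{2m}\vartheta_k^2-\bar Q\Big|\le\eta\bar Q\Big\}.$$

On $\Theta_0$ we have $|\vartheta|^2\le\ell^2N$ and

$$|v_\vartheta^{(j)}|\le C\ell g^{1-j}(r/f_0)^{1/2}1_{[-b,b]}\le g^{1-j}n^{-c}\qquad(j=0,1).\tag{5.15}$$

On $\Theta$, (5.12) holds, by Leibniz's rule and orthogonality on $[-b,b]$.

Define vectors $Z_1,Z_2$ by $\vartheta'Z_1=\sum_i\{v_\vartheta^+(X_i)-E_0v_\vartheta^+\}$ and $\vartheta'Z_2=\sum_iv_\vartheta^-(X_i)$. They are uncorrelated under $E_0$. Call their covariance matrices $\Gamma_1$ and $\Gamma_2$. Up to $O(\delta|\vartheta|)$ in $L_2$, the functions $\sqrt{nq}\,v_\vartheta^+$ and $\sqrt{nq}\,v_\vartheta^-$ equal

$$\chi b^{-1/2}\sum\vartheta_k\cos\delta\xi_k\cos\xi_kx\qquad\text{and}\qquad\chi b^{-1/2}\sum\vartheta_k\sin\delta\xi_k\sin\xi_kx .$$

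Hence $\Gamma_1\le\operatorname{diag}(\mathsf c_k^2)+o(1)$ and $\Gamma_2\le\operatorname{diag}(\mathsf s_k^2)+o(\kappa^2)$. On the diagonals there is equality, up to errors of the same order. In particular, the differences have trace norm $o(N)$.

It follows that the matrices $\mathbf A_j=(\Sigma^{-1}-\Gamma_j)^{-1}$ are bounded, that they lie within $o(N)$ of $\operatorname{diag}(A_{jk})$ in trace norm, and that

$$D_j:=\det(1-\Sigma\Gamma_j)^{-1/2}=e^{o(N)}\prod_k(A_{jk}/\Sigma_k)^{1/2}.\tag{5.16}$$

For $\vartheta_1,\vartheta_2\in\Theta_0$, (5.15) gives

$$\log E_0e^{\vartheta_1'Z_1+\vartheta_2'Z_2}=\tfrac12(\vartheta_1'\Gamma_1\vartheta_1+\vartheta_2'\Gamma_2\vartheta_2)+o(1),\tag{5.17}$$

since the remainder is $O(gn^{-c}\ell^2N)$.

*Step 3: averaging.* Put $U_\vartheta=\sum a(X_i)+\vartheta'Z_2$. For the density indexed by $\vartheta$, Lemma 1(a) gives

$$\rho^{-n}(\alpha-\alpha^*)\,E_0e^{\vartheta'Z_1}\ge E_0\big[e^{\vartheta'Z_1}\{\varphi e^{-U_\vartheta}+(1-\varphi)e^{U_\vartheta}-e^{-|U_\vartheta|}\}\big].$$

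The term in braces is nonnegative. Integrate over $\Theta$ with respect to $\mathrm N(0,\Sigma)$. The factor $e^{\vartheta'Z_1}$ turns this law into $e^{Z_1'\Sigma Z_1/2}$ times $\mathrm N(\Sigma Z_1,\Sigma)$. Under the latter law, $U_\vartheta$ is normal with mean and variance

$$\mu=\sum a(X_i)+Z_1'\Sigma Z_2,\qquad\sigma^2=Z_2'\Sigma Z_2 .$$

We obtain

$$D_0\sup_\Theta\rho^{-n}(\alpha-\alpha^*)\ge E_0\big[e^{(Z_1'\Sigma Z_1+Z_2'\Sigma Z_2)/2}\{\Psi(\mu,\sigma)-e^{|\mu|}\pi_0\}_+\big],\tag{5.18}$$

where

$$D_0=\int_\Theta E_0e^{\vartheta'Z_1}\,d\mathrm N(0,\Sigma),\qquad\pi_0=\sum_\pm\mathrm N(\Sigma(Z_1\pm Z_2),\Sigma)(\Theta^c),$$

$$\Psi(\mu,\sigma)=e^{-|\mu|}-e^{-\sigma^2/2}Ee^{-|\mathrm N(\mu,\sigma^2)|}=\int_0^{\sigma^2}\frac{e^{-x/2-\mu^2/(2x)}}{\sqrt{2\pi x}}\,dx .$$

The last identity follows by differentiating in $\sigma^2$. It shows that $\Psi$ increases with $\sigma$ and that $\int\Psi\,d\mu=2(1-e^{-\sigma^2/2})$.

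Under a new law $\mathbb M$, draw $\vartheta_0,\vartheta_1,\vartheta_2$ independently from $\mathrm N(0,\Sigma)$, $\mathrm N(0,\mathbf A_1)$ and $\mathrm N(0,\mathbf A_2)$. Then draw the sample from the density proportional to $q\exp(v^+_{\vartheta_1}+v^-_{\vartheta_2})$. Use $e^{Z'\Sigma Z/2}=\int e^{\vartheta'Z}d\mathrm N(0,\Sigma)$ twice, and then (5.17). The right side of (5.18) is at least

$$(1-o(1))D_1D_2\,E_{\mathbb M}\big[\{\Psi(\mu,\sigma)-e^{|\mu|}\pi_0\}_+;\ \vartheta_1,\vartheta_2\in\Theta_0\big].\tag{5.19}$$

Put $\sigma_1^2=(1-\eta)\operatorname{tr}\Sigma\Gamma_2\asymp tr$ and $\sigma_2=\sigma_1\wedge1$.

**Lemma 6.** (a) *With $\mathbb M$-probability $1-O(n^{-3})$, we have $\vartheta_1,\vartheta_2,\Sigma Z_1\in\Theta_0$, $\sigma\ge\sigma_1$ and $\pi_0\le n^{-3}$.*

(b) *For every bounded interval $\mathcal J$, $\mathbb M(\mu/\sigma_2\in\mathcal J)\ge(1-o(1))\sigma_2|\mathcal J|(2\pi tI)^{-1/2}$.*

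*Step 4: conclusion.* Along a subsequence, $\Psi(\sigma_2\,\cdot,\sigma_1)/\sigma_2$ converges uniformly and in $L_1$ to a continuous function. Apply Lemma 6 to lower Riemann sums in (5.19). The errors $O(n^{-3})$ are negligible, because $\sigma_2^2t^{-1/2}\ge c/n$. This yields

$$\sup_\Theta\mathcal E\ge(1-o(1))\frac{D_1D_2}{D_0}(1-e^{-\sigma_1^2/2}).$$

If $\kappa_0=0$, we use $D_0\le(1+o(1))D_1$ and $D_2\ge e^{\sigma_1^2/2}$. Then $\sup\mathcal E\ge(1-o(1))(e^{\sigma_1^2/2}-1)$, where $\sigma_1^2\sim(1-\eta)R'$.

If $\kappa_0>0$, then $R'\asymp N$. On $\Theta$ we have $|\vartheta|^2\le CN$ and $\sum y_k\vartheta_k^2\ge(1-\eta)\sum y_kV_k$. Therefore

$$2\log E_0e^{\vartheta'Z_1}\le\sum(\mathsf c_k^2+y_k)\vartheta_k^2-(1-\eta)\sum y_kV_k+o(N).$$

Integrating and using (5.13) gives

$$2\log D_0\le\sum\log(V_k/\Sigma_k)-(1-\eta)\sum y_kV_k+o(N).$$

By (5.16) and (5.13), $2\log(D_1D_2/D_0)\ge(1-\eta)R'-o(N)$.

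In both cases, Lemma 1(b) and (5.14) give $\sup_f\mathrm{Loss}\ge(1-C\eta)\Lambda^*$. □

**Proof of Lemma 6.** (a) Say that an event is *very likely* if its complement has probability $O(n^{-j})$ for every $j$. The conditions defining $\Theta_0$ involve linear functionals of norm $O(\sqrt N)$. It is enough to check them, with half the bound, on a grid of polynomial size. So $\vartheta_1,\vartheta_2\in\Theta_0$ is very likely.

Given such $\vartheta_1,\vartheta_2$, the sampling density is $q(1+O(g))$. Expanding it shows that $Z_j$ has mean $\Gamma_j\vartheta_j$, up to a vector of norm $O(\|\Gamma_j\|^{1/2}g\ell\sqrt N)=o(\|\Gamma_j\|^{1/2})$. As a quadratic form, the covariance of $(Z_1,Z_2)$ is $(1+o(1))\operatorname{diag}(\Gamma_1,\Gamma_2)$. The summands of $Z_1$ and of $Z_2/\kappa$ have norm at most $g$.

Thus, up to $o(1)$, the vector $\vartheta^\pm=\Sigma(Z_1\pm Z_2)+\vartheta_0$ has two parts. One is the Gaussian vector $\Sigma(\Gamma_1\vartheta_1\pm\Gamma_2\vartheta_2)+\vartheta_0$. The other is, conditionally, a sum of independent centred vectors of norm $O(g)$. Since $\Sigma(\Gamma_j\mathbf A_j\Gamma_j+\Gamma_j)\Sigma=\mathbf A_j-\Sigma$, the two covariances add up to $\mathbf A_1+\mathbf A_2-\Sigma+o(1)$.

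Multiply both parts by the bounded matrix $\operatorname{diag}((g\xi_k)^m)$. Apply Gaussian concentration to the first, (T) to the second, and Bernstein's inequality to their inner product. As $g\sqrt N\to0$, it is very likely that

$$\sum(g\xi_k)^{2m}(\vartheta_k^\pm)^2=g^{2m}\bar Q+o(N).$$

The grid argument, now with Bernstein's inequality, shows that $\vartheta^\pm,\Sigma Z_1\in\Theta_0$ is very likely. So $\vartheta^\pm\in\Theta$ is very likely, and Markov's inequality gives the bound on $\pi_0$.

Finally, $\kappa^{-1}\Sigma^{1/2}Z_2$ has a conditional mean of norm $O(\ell\sqrt N)$. By (T) and Bernstein's inequality, it is very likely that its squared norm is at least $\kappa^{-2}\operatorname{tr}\Sigma\Gamma_2-o(N)$. This gives $\sigma\ge\sigma_1$.

(b) Condition on $\vartheta_1,\vartheta_2$ and the $|X_i|$. This fixes $Z_1$. The signs are then independent with means $\tanh v^-_{\vartheta_2}(|X_i|)$, and

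$$\mu=\sum_i(a+v^-_{\Sigma Z_1})(X_i)$$

is linear in them. By (a) and (5.15), with probability tending to one its coefficients are $O(\delta)$, and

$$\sum_i\sup_{\vartheta\in\Theta_0}v_\vartheta^-(X_i)^2=O_P(\ell^3tr)=o_P(\sqrt t).$$

So the conditional variance of $\mu$ is $tI(1+o_P(1))$. Its conditional mean is $\sum(a\tanh v^-_{\vartheta_2})(X_i)+o_P(\sqrt t)$.

Given $\vartheta_1,\vartheta_2\in\Theta_0$, the last sum has variance $o(t)$ and expectation $nE_0av^-_{\vartheta_2}+O(tg\ell\sqrt r)$. Move the difference operator from $v_{\vartheta_2}$ to $aq$ and use $|(aq)'|\le C\delta f_0$. This shows that $nE_0av^-_{\vartheta_2}$ is also $O(tg\ell\sqrt r)$. That bound is $o(\sqrt t)$, because $tr\le C\ell/g$.

The conditional mean of $\mu$ is therefore $o_P(\sqrt t)$. Since $\delta=o(\sigma_2)$ and $\sigma_2=o(\sqrt t)$, the Berry–Esseen inequality gives (b). □

## References

Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22**, 229–252.

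Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dalalyan, A.S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.* **16**, 42–62.

Dalalyan, A.S., G.K. Golubev and A.B. Tsybakov (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.

Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. arXiv:1206.1465.

Feder, M. and N. Merhav (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Trans. Inform. Theory* **48**, 1504–1517.

Golubev, G. and W. Härdle (2000). Second order minimax estimation in partial linear models. *Math. Methods Statist.* **9**, 160–175.

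Gupta, S., J.C.H. Lee and E. Price (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. Conference on Learning Theory*; arXiv:2306.16573.

Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10**, 269–278.

Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060–1077.

Linton, O. and Z. Xiao (2001). Second-order approximation for adaptive regression estimators. *Econometric Theory* **17**, 984–1024.

Mammen, E. and B.U. Park (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* **58**, 333–348.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. *Ann. Scuola Norm. Sup. Pisa* **20**, 265–315.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

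Sievers, G.L. (1978). Estimates of location: a large deviation comparison. *Ann. Statist.* **6**, 610–618.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
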